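# A Quadratic Law for Tractable Permissionless Rebates, with applications to Liquidity Providers & Orderflow Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A builder that returns Maximal Extractable Value (MEV) to $n$ users learns what their transactions are worth by simulating subsets of them, and it can afford few simulations. We study the cost of this restriction for non-negative rebates that, in expectation, run no deficit and resist arbitrary Sybil splitting in all monotone games. With $2n+1$ simulations, a user who adds a share $s$ of the MEV to every coalition can be paid an expected share $s^2/5$. The exponent $2$ cannot be improved with $2^{n^{o(1)}}$ simulations, even if the payment guarantee is required only on additive games. With $2^n$ simulations, the full share $s$ can be paid. If a user with $k$ identities may multiply its rebate by $k^g$, for $0\le g\le 1/2$, the optimal exponent becomes $2-2g$. Paying every user a constant fraction of its share in a Sybil-proof way takes $2^{\Omega(n)}$ simulations. When the game is given as a circuit, such rebates cannot be estimated to inverse-polynomial accuracy in polynomial time unless NP = RP.

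## 1 Introduction

A permissionless system that returns MEV to its users has to decide how much each of them contributed. The standard model is a cooperative game, in which $v(S)$ is the MEV that can be extracted from the transactions or liquidity of the users in $S$. Identities are free, so a rebate rule should not reward a user for appearing as several.

Mazorra and Della Penna [1] formalized this problem. They showed that the Shapley value is not Sybil-proof. They also showed that a symmetric Sybil-proof rule returns at most a fraction $n/2^{n-1}$ of the value when $n$ users are perfect complements. To keep this loss away from users whose contribution is independent of the others, they asked for *separability*: a user who adds $w$ to every coalition should be paid a fixed fraction of $w$. Their model allows unlimited use of an MEV oracle, and they left open how to compute rebates efficiently while keeping the incentives.

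We show that limiting the oracle changes what can be paid. A mechanism that makes few queries cannot tell a crowd of small independent users from a crowd in which half of the identities belong to one attacker. If it has to resist arbitrary splitting in all monotone games, the best rebate it can guarantee is essentially the *square* of a user's share. This holds even in additive games, where there is no complementarity and the pro-rata split seems the obvious answer. Bounded computation and free identities together force rebates to favour large users, although neither does so alone.

### 1.1 Related work

False-name bidding in combinatorial auctions was studied by Yokoo, Sakurai and Matsubara [2]. Limits on Sybil-proof reward sharing and single-parameter mechanisms are proved in [3, 4]. Those limits do not depend on computation. In cooperative games, Lehrer [5] and Nowak [6] characterized the Banzhaf value through mergers of two players. Aziz et al. [7] and Rey and Rothe [8] studied how hard it is for an attacker to find a profitable split in a voting game. Here the attacker is unrestricted and the designer is bounded.

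Recent positive results restrict the attack or use side information. Han et al. [9] treat replication in data markets. Burnat and Davidson [10] cluster identities using provenance evidence. Sarenche and Liu [11] obtain Bayesian resistance to copied searcher code. We know of no earlier query lower bound for Sybil-proof rebates.

Several of our tools are borrowed. Hiding a random set behind balanced queries is the method of Feige, Mirrokni and Vondrák [12]. Dughmi and Vondrák [13] amplified such gaps through incentive constraints for truthful auctions. Dobzinski and Vondrák [14] used list-decodable codes to turn them into NP-hardness. Our mechanisms use Owen's diagonal formula for the Shapley value [15] and the fact that Banzhaf values are first-level Fourier coefficients [16]. The constant $1/2$ in Proposition 7 comes from an argument of Gotsman and Linial [17].

### 1.2 Our contributions

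Throughout, rebates are non-negative and have no deficit in expectation. Sybil-proofness is the *general* Sybil-proofness of [1], required in expectation on all monotone games.

- **Quadratic rebate.** An anonymous Sybil-proof mechanism with $2n+1$ queries never overspends and pays an expected share $s^2/5$ to a user who adds a share $s$ to every coalition (Theorem 5).
- **Quadratic law.** There is an explicit additive game in which every anonymous Sybil-proof mechanism with $2^{n^{o(1)}}$ queries pays every user of share $s$ at most a share $s^2n^{o(1)}$. If $k$ identities may gain a factor $k^g$, with $0\le g\le1/2$, the optimal exponent is exactly $2-2g$ (Theorem 9, Corollary 10).
- **The Sybil–Separability–Tractability Trilemma.** Sybil-proof rebates that are separable with a constant factor need $2^{\Omega(n)}$ queries. On circuits they are hard to estimate unless NP = RP (Theorems 11 and 12).
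- **Limits of strong monotonicity.** A strongly monotonic Sybil-proof mechanism with $2^{o(n)}$ queries returns an exponentially small fraction of the MEV in *every* game (Theorem 13). Without that axiom, $O(n)$ queries return half of the MEV of every additive game in expectation (Proposition 7).

## 2 Example: Liquidity providers rebates

Consider a constant function market maker with a homogeneous trading function and an external reference price. Its arbitrage is an additive game among the liquidity providers [1, Proposition 1]. A designer who knows that only such games occur can pay pro rata. We consider a builder that accepts arbitrary contracts and sees only the results of its simulations.

Suppose that the simulations are consistent with an additive game. It has $2m$ small providers of weight $1$ and $r-1$ large providers of weight $\eta$, where $r\ge2$ and $(r-1)\eta\le m$. There is another explanation for what the builder sees. There may be $r$ large providers, one of which controls $m$ of the small identities.

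Write $\operatorname{clip}(z;a,b)=\min\{\max\{z,a\},b\}$. For $0<\eta\le m$ and $0\le x,y\le m$, define

$$
e(y)=\operatorname{clip}(y-\eta/2;\,0,\,m-\eta),\qquad F(x,y)=y+\operatorname{clip}\big(x;\,e(y),\,e(y)+\eta\big). \tag{1}
$$

In the second explanation, $x$ Sybils and $y$ honest small providers generate $F(x,y)$. This function has three properties.

- **(F1)** $F$ is non-decreasing, because it equals $\operatorname{clip}(x+y;\,y+e(y),\,y+e(y)+\eta)$. Also $F(0,0)=0$ and $F(m,m)=2m$.
- **(F2)** $F(m,y)-F(0,y)=\eta$ for all $y$, because $0\le e(y)\le m-\eta$.
- **(F3)** $F(x,y)=x+y$ when $|x-y|\le\eta/2$. Indeed, in that case $e(y)\le\max\{y-\eta/2,0\}\le x\le\min\{y+\eta/2,m\}\le e(y)+\eta$.

By (F2), the attacker adds exactly $\eta$ to every coalition of the other providers. If the Sybils are a random half of the small identities, then $q$ queries will typically all have $|x-y|=O(\sqrt{m\log q})$. So for $\eta$ of this order, (F3) makes the attack invisible.

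A builder that pays pro rata gives the attacker about $m$. To remove the incentive, it must offer about $m$ to each of the $r$ large providers when they are honest, since any of them could attack. The total value is at most $3m$, so this runs a deficit for large $r$. Our lower bound repeats this step at several scales.

## 3 Preliminaries

A *game* is a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$, where $N\subset\mathbb N$ is a finite set of names. We write

$$
D_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\}),\qquad \theta_i(v)=\min_S D_iv(S).
$$

Player $i$ is a *dummy of weight $w$* if $D_iv\equiv w$. Its *share* is then $w/v(N)$. A game is *additive* if all its players are dummies.

A *$t$-random* set contains each player independently with probability $t$. Let $\partial_iv(t)=\mathbb E\,D_iv(S)$ for a $t$-random $S$. The Banzhaf value is $\beta_i(v)=\partial_iv(1/2)$, and the Shapley value is $\int_0^1\partial_iv(t)\,dt$.

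**Assumption 1 (Counted oracle).** The mechanism knows $N$ and learns about $v$ only by querying values $v(S)$. Theorem 12 drops this assumption.

**Assumption 2 (Completeness).** As in [1], every monotone game can occur.

**Definition 1.** A *rebate mechanism* is a randomized algorithm that makes adaptive queries and outputs rebates $P_i\ge0$. Its *operator* is $\varphi_i(v)=\mathbb E P_i$. Let $q(n)\ge1$ bound the number of queries on every run with at most $n$ players. The mechanism is *tractable* if $q(n)\le2^{n^{o(1)}}$.

**Definition 2.** Let $u$ be a game on $N$, and let $K$ be a set of $k$ names with $K\cap N=\{i\}$. A game $v$ on $N\cup K$ is a *Sybil extension of $u$ at $i$* if

$$
v(T)=u(T)\quad\text{and}\quad v(T\cup K)=u(T\cup\{i\})\qquad\text{for all }T\subseteq N\setminus\{i\}.
$$

We use the following properties.

- **No-deficit (ND):** $\sum_i\varphi_i(v)\le v(N)$.
- **Sybil gain $\gamma$:** $\sum_{j\in K}\varphi_j(v)\le\gamma(k)\varphi_i(u)$ for every Sybil extension.
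- **General Sybil-proofness (GSP):** Sybil gain $1$.
- **$\alpha$-Separability:** $\varphi_i(v)\ge\alpha\theta_i(v)$.
- **Strong monotonicity (SM):** for games on the same players, $D_iv\ge D_iv'$ implies $\varphi_i(v)\ge\varphi_i(v')$.
- **Anonymity:** $\varphi$ commutes with renaming the players. In particular, dummies of equal weight in a game receive equal expected rebates.

The operator $\theta$ can be computed with $2^n$ queries. It is anonymous, 1-separable and strongly monotonic. It satisfies (ND) and (GSP), as one sees by adding the members of a set one at a time. So the limits proved below are due to computation.

**Lemma 3.** *Fix a set $U$ of $n$ names. On games with at most $n$ players, rename the players by a uniformly random injection into $U$ before running a given mechanism. The resulting mechanism is anonymous. It inherits the query bound, (ND), (SM), any separability guarantee (on all games or on additive games), and any bound*

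$$
\sum_{j\in K}\varphi_j(v)\le\gamma(k)\varphi_i(u)+ck
$$

*on Sybil extensions with $k$ identities.*

Proofs are in the appendix.

## 4 Tractable Sybil-proof rebates

### 4.1 The quadratic rebate

Splitting can increase the sum of a user's average marginal contributions. For $t$ near $1/2$, it cannot increase their Euclidean norm.

**Lemma 4.** *If $f:2^K\to\mathbb R$ is monotone and $t\in[2/5,3/5]$, then*

$$
\Big(\sum_{j\in K}\partial_jf(t)^2\Big)^{1/2}\le f(K)-f(\emptyset).
$$

This suggests paying a product of two independent marginal contributions. We take one of them from a random order, so that the budget holds on every run. Fix $\lambda\in[0,1]$, with the convention $0^0=1$. All our mechanisms pay nothing when $v(N)=0$.

> **Mechanism $Q_\lambda$**
>
> 1. Draw independent uniform times $\tau_i\in[0,1]$, and let $R_i=\{j:\tau_j<\tau_i\}$.
> 2. Independently draw a $\frac12$-random set $S\subseteq N$.
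> 3. Pay $P_i=\mathbf 1\left[\tfrac25\le\tau_i\le\tfrac35\right]\cdot D_iv(R_i)\cdot\big(D_iv(S)/v(N)\big)^{\lambda}$.

**Theorem 5.** *$Q_\lambda$ is anonymous and makes at most $2n+1$ queries. On every run it pays null players nothing and satisfies $\sum_iP_i\le v(N)$. It has Sybil gain $k^{(1-\lambda)/2}$, and*

$$
\frac{\varphi_i(v)}{v(N)}\ge\frac15\left(\frac{\theta_i(v)}{v(N)}\right)^{1+\lambda}.
$$

*In particular, $Q_1$ satisfies (GSP) and pays a dummy of share $s$ an expected share $s^2/5$.*

**Remark 6.** Like [1], we take contributions as fixed. One can also deter a user from lowering the value of the coalitions that contain it. Put $v_\rho=\min\{v,\rho\}$ and replace the payment of $Q_1$ by

$$
P_i=\tfrac12\,\mathbf 1\left[\tfrac25\le\tau_i\le\tfrac35\right]\int_0^\infty D_iv_\rho(R_i)\,D_iv_\rho(S)\,\frac{d\rho}{\rho^2}.
$$

Theorem 5 then holds for $\lambda=1$ with $1/10$ in place of $1/5$, and such withholding never helps.

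The quadratic rebate returns little in total when all users are small. If the budget only has to hold in expectation, a variant returns a constant fraction on several natural classes.

**Proposition 7.** *There is an anonymous mechanism with $O(n)$ queries that satisfies (GSP) and (ND) on all games, and has $\sum_i\varphi_i(v)\ge v(N)/2$ in each of these cases:*

1. *$v(S)=G\big(\sum_{i\in S}w_i\big)$ with $w_i\ge0$ and $G$ strictly increasing. This includes additive games.*
2. *$v$ is a polynomial of degree at most two in the indicators of the players.*

### 4.2 The exponent is optimal

The next lemma is the precise form of the attack in Section 2.

**Lemma 8 (Masking).** *Consider an anonymous mechanism, and let $\Lambda\ge8\ln(8q(n))$. Let $u$ be a game with at most $n$ players. Suppose it contains a set $B$ of $2m$ dummies of weight $w>0$, each with expected rebate $p$. Let*

$$
w\sqrt{m\Lambda}\le h\le wm.
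$$

*Then there are a game $u'$ and a Sybil extension $v$ of $u'$, by a set $K$ of $m$ identities, such that:*

1. *$v$ has the same players and the same total value as $u$;*
2. *in $u'$, the owner of $K$ is a dummy of weight $h$, and every dummy of $u$ outside $B$ is a dummy of unchanged weight;*
3. *$\sum_{j\in K}\varphi_j(v)\ge mp/2$.*

In other words, multiplying a weight by about $\sqrt m$ forces a Sybil-proof mechanism to multiply the rebate by about $m$.

We apply this to a pool whose weights follow Zipf's law. The *Zipf game* $z_d$ is the additive game with $2^j$ players of weight $2^{-j}$ for each $j=1,\dots,d$. It has $n=2^{d+1}-2$ players and total value $d$. The theorem also allows each identity to cost the attacker an amount $c$.

**Theorem 9.** *Let $g\in[0,1/2]$ and $c\ge0$. Consider a mechanism with (ND), and let $a$ be an integer with $2^a\ge8\ln(8q(n))$. Suppose that*

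$$
\sum_{j\in K}\varphi_j(v)\le k^g\varphi_i(u)+ck
$$

*for every Sybil extension with $k\ge2^a$. Assign the names $1,\dots,n$ to the players of $z_d$ uniformly at random. Then each player of weight $w$ has expected rebate at most*

$$
\max\Big\{4c,\ \ d\,(2+4d/a)^{2a}\,w^{2-2g}\Big\}.
$$

*For the least admissible $a$, the factor $d(2+4d/a)^{2a}$ is $n^{o(1)}$ if the mechanism is tractable. It is $2^{O((\log\log n)^2)}$ if $q$ is polynomial.*

No symmetry, marginality, additivity or null-player axiom is assumed. For an anonymous mechanism, the bound holds under every assignment of names.

Say that a mechanism *guarantees exponent $\zeta$* if, for some $\kappa>0$, it pays each player of share $s$ in each additive game an expected share of at least $\kappa s^\zeta$.

**Corollary 10 (Quadratic law).** *Fix $g\in[0,1/2]$. Among tractable mechanisms with (ND) and Sybil gain $k^g$, the least exponent that can be guaranteed is exactly $2-2g$. Under (GSP), or under any constant Sybil gain $\gamma\ge1$, it is exactly $2$.*

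The effect on the distribution of rebates is large. Fix $\delta\in(0,1)$. In $z_d$, the providers of weight at most $n^{-\delta}$ generate a fraction $1-\delta-o(1)$ of the MEV. Summing Theorem 9 over them shows that an anonymous tractable mechanism with (GSP) and (ND) pays them together at most a fraction $n^{-\delta+o(1)}$. Proposition 7 returns half of the MEV of this game, and almost all of that half necessarily goes to the largest providers.

### 4.3 Separable rebates

**Theorem 11 (Sybil–Separability–Tractability Trilemma).** *Consider a mechanism with (GSP) and (ND), and let $\alpha\in(0,1]$. Suppose that in every additive game with at most $n$ players, each player's expected rebate is at least $\alpha$ times its weight. Then, with $\Lambda=\lceil8\ln(8q(n))\rceil$,*

$$
\alpha\le32\cdot2^{-n/(32\Lambda)}.
$$

*In particular, constant $\alpha$ requires $q(n)=2^{\Omega(n)}$, and polynomial $q$ forces $\alpha\le2^{-\Omega(n/\log n)}$.*

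Any two of the three properties are compatible with (ND). The operator $\theta$ is Sybil-proof and separable. The Shapley value, sampled from one random order, is separable and tractable. The mechanism $Q_1$ is tractable and Sybil-proof.

The trilemma persists when the mechanism can read the code that defines the game.

**Theorem 12.** *Fix $\alpha>0$. Let $\varphi$ be a non-negative operator with (GSP) and (ND) that is $\alpha$-separable on additive games. Suppose a randomized algorithm takes a Boolean circuit for an integer-valued game $v$, a player $i$ and $\varepsilon>0$, and estimates $\varphi_i(v)$ within $\varepsilon v(N)$ with probability at least $2/3$. If its running time is polynomial in the input size and $1/\varepsilon$, then NP = RP.*

### 4.4 Strongly monotonic rebates

Strong monotonicity is among the desiderata of [1]. With few queries, it turns the worst-case exponential loss of that paper into a loss in every game.

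**Theorem 13.** *Consider a mechanism with (SM), (GSP) and (ND), and put $m=\lfloor(n-1)/2\rfloor$. If $q(n)\le e^{m/80}/(2n)$, then every game with $n$ players satisfies*

$$
\sum_i\varphi_i(v)\le6n\,e^{-m/113}\,v(N).
$$

The proof uses the absence of a prior bound on the total value of a game.

## 5 Orderflow auctions

In the auction model of [1, Section 5], each user also has a private non-negative value for the execution of its bundle, and utilities are quasi-linear. We consider bundles that do not conflict. A Sybil strategy replaces a bundle by several bundles that induce a Sybil extension of the MEV game.

> **Quadratic auction**
>
> 1. Collect the bundles and bids.
> 2. Execute every bundle and charge nothing.
> 3. Pay the rebates of $Q_1$ for the induced game.

This is the $\tau$-mechanism of [1] with a sampled operator.

**Proposition 14.** *Without conflicts, the quadratic auction is truthful and Sybil-proof in expectation. On every run it is individually rational, has no deficit and makes at most $2n+1$ queries.*

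*Conversely, take any auction that is individually rational on every run, and is Sybil-proof and without deficit in expectation. Its restriction to non-conflicting bundles with zero bids is a rebate mechanism with (GSP) and (ND), to which Theorems 9 and 11 apply.*

## 6 Discussion & Open questions

Theorems 5 and 9 determine the exponent of tractable Sybil-proof rebates. For polynomially many queries they leave a factor $2^{O((\log\log n)^2)}$ on the Zipf game, and we do not know which side is tight. For circuits we rule out constant separability, but the optimal exponent remains open.

The lower bounds use the full domain of monotone games and general Sybil extensions. They do not cover the weaker notion of [1] that only allows exact copies and all-or-nothing splits. They also fail on some smaller domains. If every reported game must be superadditive, paying $v(\{i\})$ is tractable, separable and Sybil-proof. If every reported game must be submodular, the same is true of paying $v(N)-v(N\setminus\{i\})$. It would be useful to know which restrictions on contracts allow both complements and substitutes while restoring proportional rebates. We also leave open whether deposits, which permit negative rebates on some runs, change the exponent.

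## Appendix

**Proof of Lemma 3.** Composing a uniform injection with a fixed renaming gives a uniform injection, so the new mechanism is anonymous. Each listed inequality holds for every injection and is preserved by averaging. For Sybil extensions, note that a uniform injection of $N\cup K$ restricts to a uniform injection of $N$. ∎

**Proof of Lemma 4.** The claim is trivial for constant $f$, so normalize to $f(\emptyset)=0$ and $f(K)=1$. Let $x_j$ be the indicators of a $t$-random set. Put $\sigma=\sqrt{t(1-t)}$ and $\xi_j=(x_j-t)/\sigma$. Then $\mathbb E[\xi_jf]=\sigma\,\partial_jf(t)$.

For a unit vector $b\ge0$, let $X=\sum_jb_j\xi_j$. It has mean $0$ and variance $1$, and

$$
\sigma\sum_jb_j\,\partial_jf(t)=\mathbb E[Xf]\le\mathbb E X^+=\tfrac12\mathbb E|X|.
$$

All $\partial_jf(t)$ are non-negative, so it suffices to prove $\mathbb E|X|\le2\sigma$. Note that $2\sigma>0.97$.

*Case 1: some coefficient, say $b_1$, is at least $3/5$.* Write $X=b_1\xi_1+Y$, so that $\mathbb EY=0$ and $\mathbb EY^2=1-b_1^2$. For $\ell>0$, the inequality $(z-\ell)^+\le(z^+)^2/(4\ell)$ gives

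$$
|Y+\ell|\le\ell+Y+\frac{(Y^-)^2}{2\ell},\qquad |Y-\ell|\le\ell-Y+\frac{(Y^+)^2}{2\ell}.
$$

The variable $b_1\xi_1$ is independent of $Y$. It equals $b_1(1-t)/\sigma$ with probability $t$, and $-b_1t/\sigma$ otherwise. Both $t/(1-t)$ and $(1-t)/t$ are at most $3/2$, so

$$
\mathbb E|X|\le2\sigma b_1+\frac{3\sigma}{4b_1}\mathbb EY^2=2\sigma\Big(b_1+\frac{3(1-b_1^2)}{8b_1}\Big)\le2\sigma.
$$

The last step uses $3(1+b_1)\le8b_1$.

*Case 2: all coefficients are below $3/5$.* Then $\pi b_j/(2\sigma)\le2\pi/3$. Since $\sin y\ge y/\pi$ on $[0,2\pi/3]$,

$$
\big|\mathbb E e^{\mathrm i\pi b_j\xi_j}\big|^2=1-4\sigma^2\sin^2\frac{\pi b_j}{2\sigma}\le1-b_j^2.
$$

By independence, $|\mathbb E\cos\pi X|\le e^{-1/2}$. For every real $z$,

$$
1+\cos\pi z=1-\cos\big(\pi(|z|-1)\big)\le\tfrac{\pi^2}{2}(|z|-1)^2.
$$

Taking expectations gives $1-e^{-1/2}\le\pi^2(1-\mathbb E|X|)$. Hence $\mathbb E|X|<0.97<2\sigma$. ∎

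**Proof of Theorem 5.** The mechanism queries the $n$ non-empty prefixes of the order, the set $S$, and the $n$ sets that differ from $S$ in one player. Anonymity and the claim on null players are immediate. Put $V=v(N)$. Since $D_iv(S)\le V$ and $\sum_iD_iv(R_i)\le V$, the payments sum to at most $V$.

By independence, $\varphi_i(v)=\mu_i(v)\nu_i(v)$, where

$$
\mu_i(v)=\int_{2/5}^{3/5}\partial_iv(t)\,dt,\qquad \nu_i(v)=\mathbb E\big(D_iv(S)/V\big)^\lambda.
$$

The payment guarantee follows from $D_iv\ge\theta_i(v)$.

Now let $v$ be a Sybil extension of $u$ at $i$. Both games have the same total value $V$. For a set $T$ of the other players, let $f_T(A)=v(T\cup A)$ for $A\subseteq K$. Then $f_T(K)-f_T(\emptyset)=D_iu(T)$. All norms below are taken over the coordinates $j\in K$.

For $t$-random $T$ we have $\partial_jv(t)=\mathbb E_T\,\partial_jf_T(t)$. Lemma 4 and Minkowski's inequality give

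$$
\|\mu(v)\|_2\le\int_{2/5}^{3/5}\mathbb E_T\,D_iu(T)\,dt=\mu_i(u).
$$

Suppose $\lambda>0$, and let $T$ be $\frac12$-random. Jensen's inequality gives $\nu_j(v)\le\mathbb E_T(\partial_jf_T(1/2)/V)^\lambda$. By Minkowski's inequality and Lemma 4,

$$
\|\nu(v)\|_{2/\lambda}\le\mathbb E_T\big(\|\partial f_T(1/2)\|_2/V\big)^\lambda\le\mathbb E_T\big(D_iu(T)/V\big)^\lambda=\nu_i(u).
$$

For $\lambda=0$ the same bound holds in the maximum norm, since $\nu\equiv1$. Hölder's inequality with exponents $2$, $2/\lambda$ and $2/(1-\lambda)$ now yields

$$
\sum_{j\in K}\mu_j(v)\nu_j(v)\le k^{(1-\lambda)/2}\mu_i(u)\nu_i(u).\qquad∎
$$

**Proof of Remark 6.** The queries are those of $Q_1$. If $v$ extends $u$, then $v_\rho$ extends $u_\rho$. The preceding proof gives $\sum_{j\in K}\mu_j(v_\rho)\beta_j(v_\rho)\le\mu_i(u_\rho)\beta_i(u_\rho)$, and integrating gives (GSP).

On every run the total payment is at most $\frac12\int_0^\infty\min\{V,\rho\}^2\rho^{-2}d\rho=V$. The range $\rho\ge V$ contributes at least $\theta_i(v)^2/(10V)$ to $\varphi_i(v)$. Finally, lowering $v$ only on coalitions that contain $i$ cannot increase any value of $D_iv_\rho$. ∎

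**Proof of Proposition 7.** Let $V=v(N)>0$. Define $v^*(S)$ to be $V$, $V/2$ or $0$ according to whether $v(S)$ is greater than, equal to or less than $v(N\setminus S)$. This is a game of total value $V$. If $v$ extends $u$, then $v^*$ extends $u^*$.

Draw independent $\frac12$-random sets $S,S'$ and pay $D_iv^*(S)D_iv^*(S')/V$. This takes $O(n)$ queries, and $\varphi_i(v)=\beta_i(v^*)^2/V$. Lemma 4 at $t=1/2$ gives (ND). Together with Minkowski's inequality it gives (GSP), as above.

Encode $S$ by $x\in\{\pm1\}^N$. In both cases, $v(S)-v(N\setminus S)$ has the sign of a non-zero linear form $L(x)=\sum_i b_ix_i$. In the first case, take $b=w$. In the second, the difference is an odd multilinear polynomial of degree at most two, so it is linear. Hence $\beta_i(v^*)=V\,\mathbb E[x_i\operatorname{sgn}L]$. By Cauchy–Schwarz,

$$
\frac1V\sum_i\varphi_i(v)=\sum_i\big(\mathbb E[x_i\operatorname{sgn}L]\big)^2\ge\frac{(\mathbb E|L|)^2}{\|b\|_2^2}\ge\frac12.
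$$

The last step is the sharp Khintchine inequality $\mathbb E|\sum_i b_ix_i|\ge\|b\|_2/\sqrt2$ [18]. ∎

**Proof of Lemma 8.** Divide $B$ into $m$ pairs. Form $K$ by choosing one member of each pair, independently and uniformly. Take $F$ from (1) with $\eta=h/w$, and define

$$
v^K(S)=u(S\setminus B)+w\,F\big(|S\cap K|,\ |S\cap(B\setminus K)|\big). \tag{2}
$$

Since $B$ consists of dummies, $u(S)=u(S\setminus B)+w|S\cap B|$. By (F1), $v^K$ is a game with the same total value as $u$. Merge $K$ into one of its members. By (F2), the merged player is a dummy of weight $h$. By (2), dummies outside $B$ keep their weights. So claims 1 and 2 hold for every $K$.

Fix a set $S$. The difference between the two arguments of $F$ in (2) is a sum of at most $m$ independent uniform signs. Write $q=q(n)$. By (F3) and Hoeffding's inequality,

$$
\Pr_K\big[v^K(S)\ne u(S)\big]\le2e^{-\eta^2/(8m)}\le2e^{-\Lambda/8}\le\frac1{4q}.
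$$

Fix the coins of the mechanism and run it on $u$. Its queries and its payments $P_j(u)$ do not depend on $K$. Let $\mathcal E$ be the event that $v^K$ agrees with $u$ on all these queries. Then $\Pr[\mathcal E]\ge3/4$, and on $\mathcal E$ the run on $v^K$ is identical to the run on $u$. For each $j\in B$ we have $\Pr[j\in K,\ \mathcal E]\ge1/4$. Payments are non-negative, so

$$
\mathbb E_K\sum_{j\in K}P_j(v^K)\ge\frac14\sum_{j\in B}P_j(u).
$$

Averaging over the coins gives $\mathbb E_K\sum_{j\in K}\varphi_j(v^K)\ge mp/2$. Some $K$ therefore satisfies claim 3. ∎

**Proof of Theorem 9.** By Lemma 3 we may assume that the mechanism is anonymous. Put $\Lambda=2^a$, and note that $a\ge5$. Call the original players of weight $2^{-j}$ *class $j$*. Fix a class $j_0$, and let $p_0$ be the expected rebate of each of its members in $u_0=z_d$. We may assume $p_0>4c$.

While $j_t>a$, set $j_{t+1}=\lfloor(j_t+1-a)/2\rfloor$. Then

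$$
j_{t+1}\ge1,\qquad \frac{j_t-a}{2}\le j_{t+1}\le\frac{j_t}2. \tag{3}
$$

Let $r$ be the first index with $j_r\le a$. We construct games $u_1,\dots,u_r$, each with at most $n$ players and total value $d$. In $u_t$, all members of classes $j\le j_t$ will still be dummies of their original weights. Let $p_t$ be the expected rebate of a member of class $j_t$ in $u_t$.

For $t<r$, apply Lemma 8 to class $j_t$ in $u_t$, with

$$
m=2^{j_t-1}\ge\Lambda,\qquad w=2^{-j_t},\qquad h=2^{-j_{t+1}}.
$$

Its conditions hold, since $h^2\ge2^{a-1-j_t}=w^2m\Lambda$ and $h\le1/2=wm$. Let $u_{t+1}$ be the resulting game $u'$.

The merged player is a dummy with the same weight as class $j_{t+1}$. By anonymity its expected rebate is $p_{t+1}$. The Sybil hypothesis therefore gives

$$
m^gp_{t+1}+cm\ge mp_t/2.
$$

If $p_t>4c$, it follows that $p_{t+1}\ge m^{1-g}p_t/4\ge p_t$, because $m\ge32$. By induction, $p_t>4c$ for all $t$, and

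$$
p_{t+1}\ge2^{(1-g)j_t-3}\,p_t.
$$

By (3), $j_t\ge2(j_t-j_{t+1})-a$. Summing gives $\sum_{t<r}j_t\ge2j_0-2a-ra$. Hence

$$
\log_2\frac{p_r}{p_0}\ge(1-g)(2j_0-2a-ra)-3r\ge(2-2g)j_0-2a(r+1).
$$

If $r\ge1$, then $a<j_{r-1}\le d/2^{r-1}$. So $2^{r+1}\le2+4d/a$, which also holds for $r=0$. By (ND), $p_r\le d$. Combining these bounds,

$$
p_0\le d\,(2+4d/a)^{2a}\,2^{-(2-2g)j_0}.
$$

For a tractable mechanism the least admissible $a$ is $o(d)$, so $2a\log_2(2+4d/a)=o(d)$. For polynomial $q$ it is $\log_2d+O(1)$ or smaller, so this quantity is $O(\log^2d)$. Since $d=\Theta(\log n)$, both estimates follow. ∎

**Proof of Corollary 10.** The mechanism $Q_{1-2g}$ guarantees exponent $2-2g$. The lightest players of $z_d$ have share $s=2^{-d}/d=n^{-1+o(1)}$. By Theorem 9 with $c=0$, under some assignment of names one of them receives a share of at most $s^{2-2g-o(1)}$. So no smaller exponent can be guaranteed.

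A constant gain is at most $k^g$ for any fixed $g>0$ and all large $k$. Increasing $a$ by a constant, Theorem 9 then excludes every exponent below $2-2g$. Let $g$ tend to $0$. ∎

**Proof of Theorem 11.** By Lemma 3, assume anonymity. Let $\ell=\lfloor n/(32\Lambda)\rfloor$. The claim is trivial if $\ell=0$. Otherwise take the additive game with classes $t=0,\dots,\ell-1$, where class $t$ has $32\Lambda$ players of weight $(4\Lambda)^t$. Its total value is at most $64\Lambda(4\Lambda)^{\ell-1}=16(4\Lambda)^\ell$. Members of class $0$ receive at least $\alpha$.

Apply Lemma 8 to the classes in increasing order, with $m=16\Lambda$ and $h=4\Lambda w$. At each step, (GSP) gives the merged player at least $8\Lambda$ times the rebate that each member of the class just used received before the step. By anonymity, members of the next class receive as much as the merged player.

The last merged player thus receives at least $\alpha(8\Lambda)^\ell$. By (ND), $\alpha2^\ell\le16$. The claim follows from $\ell>n/(32\Lambda)-1$. ∎

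**Proof of Theorem 12.** We use two known results.

- For each fixed $\delta>0$ there is a polynomial-time encoding $C:\{0,1\}^b\to\{\pm1\}^m$, with $m=\operatorname{poly}(b)$, that has the following property. Given $\chi\in\{\pm1\}^m$, all $\omega$ with $\langle\chi,C(\omega)\rangle\ge\delta m$ can be listed in polynomial time [19].
- If a bounded-error polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP = RP [20].

Let $r=\lceil8/\alpha\rceil$ and $\delta=1/(2r)$. Let $\Psi$ be a formula in $b$ variables with at most one satisfying assignment. Let $u$ be the additive game with $m$ pairs of light players of weight $w=2r$, and $r-1$ further players of weight $h=2m$. Its total value is $V\le6rm$.

For an assignment $\omega$, let $K_\omega$ contain the first member of pair $t$ if $C(\omega)_t=1$, and the second member otherwise. If $\Psi$ is unsatisfiable, put $v_\Psi=u$. If $\omega$ satisfies $\Psi$, let $v_\Psi$ be the game (2) with $K=K_\omega$ and $\eta=m/r$. Both games are integer-valued.

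We first show that $v_\Psi(S)$ is computable from $\Psi$ and $S$ in polynomial time. Let $\chi_t\in\{-1,0,1\}$ be the indicator that the first member of pair $t$ is in $S$, minus the indicator for the second. The two arguments of $F$ differ by $\langle\chi,C(\omega)\rangle$. By (F3), $v_\Psi(S)=u(S)$ unless a satisfying $\omega$ has $|\langle\chi,C(\omega)\rangle|>\delta m$.

Replace the zeros of $\chi$ by $1$ to obtain $\chi^+$, and by $-1$ to obtain $\chi^-$. Since $\chi=(\chi^++\chi^-)/2$, such an $\omega$ appears in the list for one of $\pm\chi^+,\pm\chi^-$. Test all members of the four lists. If one satisfies $\Psi$, evaluate (2). Otherwise return $u(S)$. This yields a circuit for $v_\Psi$ in polynomial time.

Let $\bar\varphi$ be the anonymous operator of Lemma 3. Its values lie in $[0,V]$, and $V$ is polynomial in $b$. By amplifying the assumed algorithm and averaging over random namings, we can estimate all $\bar\varphi_i(v_\Psi)$ within $1$, with bounded error, in polynomial time.

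If $\Psi$ is unsatisfiable, every light player receives at least $2r\alpha\ge16$. If $\omega$ satisfies $\Psi$, merging $K_\omega$ gives a game with at least $r$ dummies of weight $h$. By anonymity and (ND), each receives at most $V/r\le6m$. By (GSP), one of the $m$ members of $K_\omega$ receives at most $6$ in $v_\Psi$. The estimates distinguish the two cases. ∎

For Theorem 13 we need a lemma. It replaces a game by a more symmetric one with the same marginal contributions, a device familiar from axiomatizations based on marginality, such as [6].

**Lemma 15.** *Let $\varphi$ be anonymous and satisfy (SM), (GSP) and (ND) on games with at most $|N|$ players. Let $J_1,\dots,J_r$ partition $N\setminus\{i\}$, and suppose that $D_iv(T)=f(|T\cap J_1|,\dots,|T\cap J_r|)$. Then*

$$
\varphi_i(v)\le\mathbb E f(Y_1,\dots,Y_r),
$$

*where the $Y_t$ are independent and uniform on $\{0,\dots,|J_t|\}$.*

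*Proof.* We use induction on $r$. The case $r=0$ is (ND). For $r\ge1$, let $K=J_r\cup\{i\}$ and $k=|K|$. Define

$$
v'(S)=\sum_{y=0}^{|S\cap K|-1}f\big(|S\cap J_1|,\dots,|S\cap J_{r-1}|,y\big)+k(\max f)\,|S\setminus K|.
$$

The last term makes $v'$ monotone. Since $D_iv'=D_iv$, (SM) gives $\varphi_i(v')=\varphi_i(v)$. The members of $K$ are interchangeable in $v'$. Let $u$ be obtained from $v'$ by merging $K$ into $i$. By (GSP), $k\varphi_i(v)\le\varphi_i(u)$. Now $D_iu=\sum_{y=0}^{k-1}f(\cdot,y)$ depends only on the first $r-1$ counts, so the induction hypothesis finishes the proof. ∎

**Proof of Theorem 13.** The claim follows from (ND) if $m=0$ or $v(N)=0$. Otherwise let $V=v(N)$ and $u(S)=V|S|$. By (SM), $\sum_i\varphi_i(v)\le\sum_i\varphi_i(u)$. The right side is unchanged if we apply Lemma 3 with $U=N$. So it suffices to show that $\varphi_i(u)\le6Ve^{-m/113}$ for an anonymous mechanism.

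Fix $i$ and a set $A\subseteq N\setminus\{i\}$ of size $2m$. Let $M$ be a uniformly random perfect matching of $A$. Call a set $S$ *hidden* if

$$
0.8m\le|S\cap A|\le1.2m
$$

and at most $0.4m$ pairs of $M$ have exactly one member in $S$. Define

$$
v^M(S)=V|S|-V\cdot\mathbf 1[i\in S\text{ and }S\text{ is hidden}].
$$

This is a game. Adding a player other than $i$ raises the first term by $V$ and the subtracted term by at most $V$. Also $D_iv^M(S)=V\cdot\mathbf 1[S\text{ is not hidden}]$.

Apply Lemma 15 with the pairs of $M$ as blocks, and the remaining player, if there is one, as a further block. Each pair count is uniform on $\{0,1,2\}$, so it has mean $1$ and equals $1$ with probability $1/3$. By Hoeffding's inequality, every $M$ satisfies

$$
\varphi_i(v^M)\le V\big(2e^{-m/50}+e^{-2m/225}\big)\le3Ve^{-m/113}. \tag{4}
$$

Now fix $S$, and put $y=|S\cap A|$. If $y\notin[0.8m,1.2m]$, then $S$ is never hidden. Otherwise $\Pr_M[S\text{ is hidden}]$ equals the probability that a uniform $y$-subset of $A$ is hidden for a fixed matching.

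Put $t=y/(2m)$. A $t$-random subset of $A$ has size $y$ with probability at least $1/(2m+1)\ge1/n$, since $y$ is a mode of its size. It splits each pair independently with probability $2t(1-t)\ge0.48$. By Hoeffding's inequality,

$$
\Pr_M[S\text{ is hidden}]\le n\,e^{-2(0.08)^2m}\le n\,e^{-m/80}\le\frac1{2q(n)}.
$$

Fix the coins and run the mechanism on $u$. With probability at least $1/2$ over $M$, no query is hidden, and then the run on $v^M$ is the same. Payments are non-negative, so $\mathbb E_M\varphi_i(v^M)\ge\varphi_i(u)/2$. Together with (4), this proves the theorem. ∎

**Proof of Proposition 14.** In the quadratic auction every bundle is executed and bids have no effect. So the auction is truthful, and a Sybil strategy can only gain through the rebates. The remaining claims follow from Theorem 5.

For the converse, a user with value zero has utility equal to the transfer it receives. Individual rationality makes these transfers non-negative, and Sybil-proofness becomes (GSP). The expected sum of transfers is at most the expected MEV of the executed set, which is at most $v(N)$. ∎
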